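\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Selective restrictions are suboptimal in a kinetic SEIR model with quadratic social cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Restrictions aimed at the individuals with most contacts are often regarded as the most efficient way of containing an epidemic. We examine this principle in a kinetic SEIR model in which the contacts are initially Gamma distributed and relax under a nonlinear Fokker--Planck operator. The restrictions are temporary, act on the susceptibles, and have a cost which is quadratic in the number of contacts removed. The goal is to reduce the final size. For every relaxation time, we prove that any selective policy is dominated, in both cost and final size, by a policy which removes the same fraction of everybody's contacts. For every positive budget, a strictly smaller final size is obtained by removing a larger fraction from the \emph{least} social individuals, and the gain is uniform in the relaxation time. When contact numbers are persistent, we also determine the shape of the optimal control among all policies of given duration: it isolates the least social individuals and leaves the most social ones free.
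\end{abstract}

\tableofcontents

\section{Introduction}

Limiting social contacts slows down an epidemic, at a high price. Since the number of contacts varies widely from one person to another, it is natural to ask on whom the limitations should fall. Highly connected individuals contribute most to the reproduction number, which has led to the recommendation of capping large numbers of contacts rather than reducing those of everybody, see e.g.\ \cite{BR}.

A kinetic framework for this question was introduced by Dimarco, Perthame, Toscani and Zanella \cite{DPTZ}. Each compartment carries a distribution of contacts, which relaxes towards a Gamma density on a time scale $\tau$. In \cite{DTZ}, Dimarco, Toscani and Zanella added an instantaneous control, closed the moment equations in the limit $\tau\to0$, and compared two prescribed controls on calibrated data. They concluded that the selective one is markedly more effective at the same social cost. Controls of the tail of the contact distribution are studied in \cite{ZM}. These works do not compare whole classes of policies, nor do they identify the best one.

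For homogeneous populations, the structure of optimal restrictions is described by rigorous results \cite{BDPV,BL,KS}. They show that temporary measures must be judged by the state in which they leave the population, and that additional restrictions may increase the final size. Targeting by age has been studied numerically \cite{ACWW}. It is also well understood that the infection of highly connected individuals lowers the herd immunity level \cite{BBT,Ell,Gomes,Tka}. This known mechanism works against selective measures, and it is the intuition behind what follows.

In this work we rank the policies in the kinetic model, for temporary restrictions on the susceptibles, Gamma initial data, and a cost which is quadratic in the number of contacts removed. We call a policy \emph{selective}, \emph{proportional} or \emph{anti-selective} if the fraction of contacts that it removes is respectively nondecreasing, constant or nonincreasing in the number of contacts. For every budget $B>0$ and every $\tau\in(0,\infty]$, the best final sizes in the three classes satisfy
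\[
Z_{\rm anti}(B)<Z_{\rm prop}(B)=Z_{\rm sel}(B),
\]
with a gap which does not vanish as $\tau\to0$ (Theorem \ref{th:rank}). For $\tau=\infty$ we then minimize final size plus cost over all policies of given duration, with no assumption on their shape, and prove that every minimizer is anti-selective (Theorem \ref{th:opt}).

There are two difficulties. A contact-dependent policy drives the distribution away from the Gamma family, so that the moment equations are not closed. We replace the closure by two moment inequalities, valid for all $\tau$ and all times, which follow from a maximum principle in the Laplace variable. Moreover, the final size is not monotone in the restrictions. We therefore compare two epidemics at equal depletion of contacts, rather than at equal times.

Our control differs from the one in \cite{DTZ}. There the control is a drift in the contact variable, and the relaxation, which preserves the mean, never restores the contacts that have been removed. Here they are recovered when the measures are lifted, and all policies are priced by the same function of the contacts lost. Our results therefore do not contradict the simulations in \cite{DTZ}. They show that the principle drawn from them is reversed for temporary measures with this cost.

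\section{Modeling temporary restrictions in a heterogeneous population}

Let $f$, $f_E$, $f_I$ be the densities of susceptible, exposed and infectious individuals who would have $x>0$ contacts in the absence of restrictions. At time $t$ a susceptible gives up the fraction $u(x,t)\in[0,1]$ of these contacts. Taking the mean infectious period as unit of time, we consider
\begin{equation}\label{kin}
\begin{split}
\partial_tf&=-\Lambda(1-u)xf+\tau^{-1}Q(f),\\
\partial_tf_E&=\Lambda(1-u)xf-kf_E+\tau^{-1}Q(f_E),\\
\partial_tf_I&=kf_E-f_I+\tau^{-1}Q(f_I),
\end{split}
\end{equation}
where $\Lambda=\beta\int xf_I\,dx$ and $\beta,k>0$. Up to a constant absorbed in $\tau$, the operator of \cite{DPTZ,DTZ} is
\[
Q(g)=\partial_x\Big[\partial_x(xg)+\lambda\Big(\frac{x}{\bar x_g}-1\Big)g\Big],
\]
with no-flux boundary conditions. Here $\bar x_g$ is the mean of $g$ and $\lambda>0$. The value $\tau=\infty$ describes persistent contact numbers.

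We denote by $N,M,V$ the moments of $f$ of order $0,1,2$, and set $E=\int xf_E\,dx$, $I=\int xf_I\,dx$. Since $Q$ preserves the first moment,
\begin{equation}\label{EI}
-M'=b:=\Lambda\int(1-u)x^2f\,dx,\qquad E'=b-kE,\qquad I'=kE-I,\qquad\Lambda=\beta I .
\end{equation}
Our model is the closed system formed by \eqref{EI} and the first equation in \eqref{kin}. The SEIAR compartmentalization of \cite{DTZ} leads to the same system if detected cases do not transmit, or if the two infectious classes recover at the same rate.

We assume $E(0)=E_0\ge0$ and $I(0)=I_0>0$. Unless otherwise stated, $f(\cdot,0)$ is the equilibrium of unit mass and mean,
\[
f_0(x)=\frac{\lambda^\lambda}{\Gamma(\lambda)}x^{\lambda-1}e^{-\lambda x}.
\]
We write $\kappa=1+1/\lambda$, so that the basic reproduction number is $R_0=\beta\kappa$. From $(M+E+I)'=-I$ and $(M+E)'=-kE$ we obtain
\begin{equation}\label{apriori}
\sup_t\Lambda,\ \int_0^\infty\Lambda\,dt\ \le\ \bar\theta:=\beta(1+E_0+I_0),\qquad \lim_{t\to\infty}(E+I)=0 .
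\end{equation}
Moreover $I(t)\ge I_0e^{-t}$.

\subsection{Containment strategies and their social cost}

A \emph{policy} is a Borel function $u$ with values in $[0,1]$ which is bounded by an integrable function of $t$. This includes all measures of finite duration. Its final size and its social cost are
\[
Z(u)=1-N(\infty),\qquad \J(u)=\frac12\int_0^\infty\!\!\int_0^\infty (xu)^2f\,dx\,dt .
\]
The policy is \emph{selective} if $u(\cdot,t)$ is nondecreasing for every $t$, \emph{anti-selective} if it is nonincreasing for every $t$, and \emph{proportional} if it is both. A cap at $x_T(t)$ contacts is selective. So is the profile $(1-x_T/x)_+W^2/(\nu+W^2)$ suggested by the microscopic rule of \cite{DTZ}, for any nondecreasing $W\ge0$ and any $\nu>0$. We denote by $Z_{\rm sel}(B)$, $Z_{\rm anti}(B)$, $Z_{\rm prop}(B)$ the infimum of $Z$ over the policies of each class with $\J\le B$.

\begin{thm}\label{th:rank}
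Let $\tau\in(0,\infty]$.
\begin{enumerate}
\item[(i)] For every selective policy $u$ there is a proportional policy $v$, possibly of different duration, such that
\[
Z(v)\le Z(u),\qquad \J(v)\le\J(u)-\frac12\int_0^\infty\!\!\int_0^\infty x^2(u-\bar u)^2f\,dx\,dt,
\]
where $f$ is the solution under $u$ and $\bar u(t)=V^{-1}\int x^2uf\,dx$. The peak of $E+I$ under $v$ does not exceed the peak under $u$.
\item[(ii)] The function $Z_{\rm prop}$ does not depend on $\tau$. For every $B>0$ there is $\delta>0$, independent of $\tau$, such that
\[
Z_{\rm anti}(B)+\delta\le Z_{\rm prop}(B)=Z_{\rm sel}(B).
\]
\end{enumerate}
\end{thm}

\begin{thm}\label{th:opt}
Let $\tau=\infty$ and $T,\nu>0$, and let $f_0$ be any positive probability density with finite moments of all orders. Then $Z+\nu\J$ has a minimizer among the policies which vanish for $t>T$. After modification on a null set, every minimizer is continuous on $(0,\infty)\times[0,T]$, and for each $t<T$ there are $0<x_1(t)<x_2(t)<\infty$ such that
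\[
u(\cdot,t)=1\ \text{ on }(0,x_1],\qquad u(\cdot,t)\text{ is strictly decreasing on }[x_1,x_2],\qquad u(\cdot,t)=0\ \text{ on }[x_2,\infty).
\]
The threshold $x_2(t)$ is strictly increasing in $t$.
\end{thm}

\subsection{Solutions of the controlled kinetic equation}

Put $r=\lambda N/M$ and $c=\Lambda(1-u)$. We understand the equation for $f$ in the Feynman--Kac sense:
\begin{equation}\label{FK}
\int gf(\cdot,t)\,dx=\EE\Big[g(X_t)\,e^{-\int_0^tc(X_s,s)X_sds}\Big],\qquad
dX=\frac{\lambda-rX}{\tau}\,dt+\sqrt{\frac{2X}{\tau}}\,dW,
\end{equation}
where $X_0$ has density $f_0$. By It\^o's formula, this implies the usual weak formulation for the test functions $x^je^{-px}$, $p\ge0$.

\begin{lem}\label{lem:wp}
For every Borel $u$ with values in $[0,1]$ the model has a unique global solution. It satisfies $M>0$, and $f(\cdot,t)$ is bounded by a Gamma probability density of shape $\lambda$ and mean at least $M(t)$.

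Local existence also holds for feedback controls $1-u=w\,\psi(x)$, where $\psi$ is a fixed profile with values in $[0,1]$. Here $w\in[0,1]$ may be any locally Lipschitz function of $I$, of finitely many integrals $\int gf\,dx$ with $|g|\le1+x^2$, and of an auxiliary variable whose derivative is a function of the same type.
\end{lem}

\begin{proof}
Regard first $r,c\ge0$ as given bounded functions. The equation for the Laplace transform shows that $X_t$ has a Gamma law of shape $\lambda$ and mean $\xi(t)$, where $\xi'=(\lambda-r\xi)/\tau$. This gives the bound on $f$. Since $\xi\le1+\lambda t/\tau$, all moments of $X_t$ are locally bounded, uniformly in $r$.

By Girsanov's theorem \cite[Ch.~7]{LS}, the relative entropy between the laws of $X$ on $[0,t]$ for two coefficients $r^1,r^2$ is $H=(4\tau)^{-1}\int_0^t|r^1-r^2|^2\,\EE_1X_s\,ds$. The squared Hellinger distance is at most $H$. Hence the Cauchy--Schwarz inequality gives $|\EE_1G-\EE_2G|^2\le2(\EE_1G^2+\EE_2G^2)H$ for every functional $G$ of the path. The exponential in \eqref{FK} is Lipschitz in its exponent, and we obtain, for $|g|\le1+x^2$ and bounded $t$,
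\[
\Big|\int g\,(f^1-f^2)(\cdot,t)\,dx\Big|^2\le C\int_0^t\Big(|r^1-r^2|^2+\sup_x|c^1-c^2|^2\Big)ds .
\]
By \eqref{EI}, $I$ depends on $M$ in a Lipschitz way in the uniform norm. Thus Picard iteration on $(r,c)$ is a contraction for short times as long as $M>0$, with or without feedback.

It remains to bound $M$ from below. For $s\le t$, $\EE[X_t|X_s]$ is an affine function of $X_s$ with nonnegative coefficients, so that $\EE[X_sX_t]\le\kappa\xi(s)\xi(t)$. Jensen's inequality with weight $X_t/\xi(t)$ gives $M(t)\ge\xi(t)\exp(-\kappa\bar\theta\int_0^t\xi)$. Therefore $V\le\kappa\xi^2\le CM^2$ and $M'\ge-C\bar\theta M^2$ on bounded intervals, and $M$ cannot vanish in finite time.
\end{proof}

\subsection{Moment inequalities in place of the Gamma closure}

Without restrictions, the susceptibles keep a density of the form $f_0(x)e^{-Ax}$, as in the theory of static heterogeneity \cite{Nov}. Along this family, $N$ and $V$ are the following functions of $M$:
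\[
N_*(M)=M^{\lambda/(\lambda+1)},\qquad V_*(M)=\kappa M^{(\lambda+2)/(\lambda+1)} .
\]
We show that a monotone policy keeps the solution on one side of these relations, whatever the speed of relaxation. Integrability of $u$ in time plays no role here.

\begin{prop}\label{pr:mom}
Let $\tau\in(0,\infty]$. The following statements hold at all times.
\begin{enumerate}
\item[(a)] If $u$ is selective, then $N\le N_*(M)$ and $V\ge V_*(M)$.
\item[(b)] If $u$ is anti-selective, then $N\ge N_*(M)$, $V\le V_*(M)$ and $M\ge\mu:=(1+\bar\theta/\lambda)^{-\lambda-1}$.
\item[(c)] There is $\e_0>0$, depending only on $\lambda$ and $\bar\theta$, such that if
\begin{equation}\label{shift}
(1-u)x=w(t)\,(x-\e(t))_+,\qquad 0\le w\le1,\quad0\le\e(t)\le\e_0,
\end{equation}
then
\[
N(t)\ge N_*(M(t))\exp\Big(\frac1{2(\lambda+1)}\int_0^t\Lambda w\e\,ds\Big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
For $p\ge0$ let $m_j(p,t)=\int x^je^{-px}f\,dx$. For $j=0,1$ define
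\[
Y_j=\lambda m_j^{-1/(\lambda+j)},\qquad z_j=\log\partial_pY_j,\qquad r_j=\frac{(\lambda+j)m_j}{m_{j+1}}=Y_je^{-z_j}.
\]
Explicitly, $e^{z_0}=m_1/m_0^{\kappa}$ and $e^{z_1}=m_2/V_*(m_1)$. We have $z_j(p,0)=0$ and $r=r_0(0,t)$. Statement (a) says that $z_j(0,t)\ge0$ for $j=0,1$.

\emph{Step 1: the equations for $z_j$.} Testing the equation with $x^je^{-px}$, we find that $Q$ contributes to $\partial_t\log m_j$, for $j=0,1,2$, the term
\[
\tau^{-1}\big[-p(p+r)\partial_p\log m_j+jr_{j-1}-(2j+\lambda)p-jr\big],
\]
where $jr_{j-1}=0$ for $j=0$. Taking linear combinations we get, for every $p$ and almost every $t$,
\begin{equation}\label{zeq}
\partial_tz_j=\tau^{-1}\big[S_j-p(p+r)\partial_pz_j\big]+T_j,
\end{equation}
where
\[
S_0=r_0-r-p,\qquad S_1=\frac{(\lambda+2)(r_1-r_0)+\lambda(r_1-r-p)}{\lambda+1},
\]
and the contribution of the infections is
\[
T_j=-\frac{\Lambda}{m_{j+1}}\int(1-u)(x-K_j)\,x^{j+1}e^{-px}f\,dx,\qquad K_j=\frac{\lambda+j+1}{r_j}.
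\]
If $1-u$ is replaced by $1$, this expression equals $\Lambda\partial_pz_j$. For selective $u$ we have $(u(x,t)-u(K_j,t))(x-K_j)\ge0$, and hence
\begin{equation}\label{Tj}
T_j\ge\Lambda\,(1-u(K_j,t))\,\partial_pz_j\ge\Lambda\min\{\partial_pz_j,0\}.
\end{equation}

\emph{Step 2: the sign of $S_j$ at a minimum.} Fix $t$ and suppose that $z_j(p)=\zeta$ is the minimum of $z_j$ on $[0,p]$. Then $Y_j(p)\ge Y_j(0)+pe^\zeta$, that is,
\[
r_j(p)\ge Y_j(0)e^{-\zeta}+p .
\]
For $j=0$ we have $Y_0(0)e^{-\zeta}\ge Y_0(0)e^{-z_0(0)}=r$, so that $S_0\ge0$. For $j=1$ assume in addition that $\zeta\le0$ and that $z_0\ge0$ on $[0,p]$. The latter condition is equivalent to $r_0\le Y_1$. Then $r_1(p)\ge Y_1(0)+p\ge r+p$ and $r_1(p)\ge Y_1(p)\ge r_0(p)$, so that $S_1\ge0$.

\emph{Step 3: the maximum principle.} Fix $\bar t>0$ and let
\[
\Omega=\Big\{(p,t):0\le t\le\bar t,\ 0\le p\le\int_t^{\bar t}\Lambda\Big\}.
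\]
We prove that $z_j\ge0$ on $\Omega$, first for $j=0$ and then for $j=1$. Otherwise, for some $\alpha>0$, the function $z_j+\alpha t$ has a negative minimum at a point $(\hat p,\hat t)\in\Omega$, necessarily with $\hat t>0$. By \eqref{zeq} and \eqref{Tj}, $\partial_tz_j$ is bounded from below by the continuous function
\[
G=\tau^{-1}\big[S_j-p(p+r)\partial_pz_j\big]+\Lambda\min\{\partial_pz_j,0\}.
\]
At the minimum point, $S_j\ge0$ by Step 2, and $\hat p\,\partial_pz_j\le0$. Hence $G\ge\Lambda\min\{\partial_pz_j,0\}$ there. For small $h>0$ put $p_h=\hat p$ if $\partial_pz_j(\hat p,\hat t)\ge0$, and $p_h=\hat p+\int_{\hat t-h}^{\hat t}\Lambda$ otherwise. Then $(p_h,\hat t-h)\in\Omega$ and, since $\partial_pz_j$ is continuous,
\[
z_j(\hat p,\hat t)-z_j(p_h,\hat t-h)\ge h\big[G-\Lambda\min\{\partial_pz_j,0\}\big](\hat p,\hat t)+o(h)\ge o(h).
\]
This contradicts the minimality of $z_j+\alpha t$, and proves (a).

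For anti-selective $u$, all three steps hold with the inequalities reversed and minima replaced by maxima. This gives the first two inequalities in (b). The third follows by integrating $-M'\le\Lambda V_*(M)$ and using \eqref{apriori}.

\emph{Step 4: the strict gain.} The policy \eqref{shift} is anti-selective. Writing $(x-\e)_+=x-\e+(\e-x)_+$ and using $K_0=\kappa m_1/m_0$, we get
\[
T_0\le\Lambda w\Big[\partial_pz_0-\frac\e\lambda+\frac{\kappa\e}{m_0}\int_0^\e f\,dx\Big].
\]
By (b), $N\ge M\ge\mu$. Jensen's inequality then gives $m_0\ge Ne^{-pM/N}\ge\mu e^{-\bar\theta}$ on $\Omega$. By Lemma \ref{lem:wp}, $\int_0^\e f\,dx\le(\lambda\e/\mu)^\lambda/\Gamma(\lambda+1)$. Thus, for $\e_0$ small,
\[
T_0\le\Lambda\max\{\partial_pz_0,0\}-\frac{\Lambda w\e}{2\lambda}.
\]
For $j=0$, Step 2 required no sign condition on $\zeta$. The reversed Step 3 therefore applies to $z_0+(2\lambda)^{-1}\int_0^t\Lambda w\e$, and shows that this function is nonpositive. At $p=0$ this is (c).
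\end{proof}

A proportional policy $v(t)$ satisfies both (a) and (b). For such a policy the model reduces exactly, for every $\tau$, to \eqref{EI} with
\begin{equation}\label{red}
b=\beta I(1-v)V_*(M),\qquad N=N_*(M),\qquad\J(v)=\frac12\int_0^\infty V_*(M)v^2\,dt .
\end{equation}
In particular $Z_{\rm prop}$ is independent of $\tau$.

A first consequence does not involve the cost. No selective policy can end the epidemic below the herd immunity level $1-R_0^{-\lambda/(\lambda+2)}$ of an unrestricted Gamma population \cite{Gomes,Tka}.

\begin{cor}\label{cor:herd}
Every selective policy satisfies $\beta V_*(M(\infty))\le1$ and $Z(u)\ge1-R_0^{-\lambda/(\lambda+2)}$.
\end{cor}

\begin{proof}
Suppose that $\beta V_*(M(\infty))>a>1$. By (a), $b=\beta I(1-\bar u)V\ge\beta I(1-\bar u)V_*(M(\infty))$. Hence $(E+aI)'\ge(c-C\bar u)(E+aI)$ for some $c,C>0$. As $\bar u$ is integrable, this contradicts \eqref{apriori}. The bound on $Z$ follows from $N\le N_*(M)$.
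\end{proof}

\begin{rem}
Anti-selective policies can go well below this level. Take $\tau=\infty$, $\lambda=1$, $R_0=2.5$, for which the bound is $0.263$, and isolate the susceptibles with $x<3/2$ until time $T$. Let $T\to\infty$ and then $E_0,I_0\to0$. The exposure $\int_0^T\Lambda$ tends to the positive root $\Theta\approx0.513$ of
\[
\Theta=\frac54\int_{3/2}^\infty x(1-e^{-\Theta x})e^{-x}dx .
\]
At release $\beta V\approx0.91<1$, so there is no rebound. The final size tends to $\int_{3/2}^\infty(1-e^{-\Theta x})e^{-x}dx\approx0.155$.
\end{rem}

\section{Ranking of the containment strategies}

Both parts of Theorem \ref{th:rank} are proved by making a second epidemic follow a given one on a different clock $s$, with $ds=\sigma\,dt$. The next lemma controls the infected compartments under this operation. The factor $\rho$ is needed only for part (ii).

\begin{lem}\label{lem:clock}
Let $b,E,I$ belong to a solution of the model, and let $\rho\ge1$ be smooth and nondecreasing. Suppose that $\tilde E\ge0$ and $\tilde I>0$ solve, on an interval $[0,t_*)$,
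\begin{equation}\label{tilde}
\tilde E'=\rho b-\sigma k\tilde E,\qquad\tilde I'=\sigma(k\tilde E-\tilde I),\qquad(\tilde E,\tilde I)(0)=(E_0,I_0),
\end{equation}
where $\sigma\ge0$ is locally bounded and
\begin{equation}\label{sig}
\sigma\ge\chi-\frac{\rho'}{(1+k)\rho},\qquad\chi:=\min\Big\{1,\frac{\rho I}{\tilde I}\Big\}.
\end{equation}
Then, with $s(t)=\int_0^t\sigma$, we have $I_0e^{-s}\le\tilde I\le\tilde E+\tilde I\le\rho\,(E+I)$.
\end{lem}

\begin{proof}
The lower bound follows from $\tilde I'\ge-\sigma\tilde I$. Put $\hat E=\tilde E/\rho$ and $\hat I=\tilde I/\rho$. By \eqref{sig}, $\hat E'\le b-k\chi\hat E$ and $(\hat E+\hat I)'\le b-\chi\hat I$. The differences $d_1=\hat E-E$ and $d_2=\hat E+\hat I-E-I$ are initially nonpositive. Since $\hat I-I=d_2-d_1$, they satisfy
\[
d_1'\le-kd_1+k\,\frac{\hat E}{\hat I}\,(d_2-d_1)_+,\qquad d_2'\le(d_1-d_2)_+ .
\]
Hence $d=(d_1)_++(d_2)_+$ satisfies $d'\le(1+k\hat E/\hat I)\,d$, and $d=0$ by Gronwall's lemma.
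\end{proof}

\subsection{Selective versus proportional restrictions}

\begin{lem}\label{lem:prop}
Consider a solution of the model and an integrable function $y(t)\in[0,1]$ such that $b\ge\beta I(1-y)V_*(M)$. Then there are a proportional policy $v$, with solution $(M_v,E_v,I_v)$, and an increasing, locally bi-Lipschitz bijection $s:[0,t_*)\to[0,\infty)$, $t_*\le\infty$, such that
\[
M_v(s(t))=M(t),\qquad(E_v+I_v)(s(t))\le(E+I)(t),\qquad s'(t)\,\varphi\big(v(s(t))\big)\le\varphi(y(t)).
\]
The last inequality holds almost everywhere, for every convex $\varphi\ge0$ with $\varphi(0)=0$.
\end{lem}

\begin{proof}
Solve \eqref{tilde} with $\rho=1$ and
\[
\sigma=y\chi+\frac{b}{\beta\tilde I\,V_*(M)} .
\]
The right-hand side is measurable in $t$ and locally Lipschitz in $(\tilde E,\tilde I)$ for $\tilde I>0$. Let $[0,t_*)$ be the maximal interval of existence. The hypothesis gives $\sigma\ge y\chi+(1-y)I/\tilde I\ge\chi>0$, so Lemma \ref{lem:clock} applies.

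If $t_*<\infty$, then $\liminf_{t\to t_*}\tilde I=0$ by maximality. If $t_*=\infty$, then $\tilde I\le E+I\to0$. In both cases $\tilde I\ge I_0e^{-s}$ forces $s(t)\to\infty$.

Define $v(s(t))=y\chi/\sigma\in[0,1]$. Then $\int v\,ds\le\int y\,dt<\infty$ and $b/\sigma=\beta\tilde I(1-v)V_*(M)$. Thus $M,\tilde E,\tilde I$, as functions of $s$, solve the reduced system \eqref{EI}, \eqref{red} with policy $v$. Finally $\chi/\sigma\le1$, so convexity gives $\sigma\varphi(y\chi/\sigma)\le\chi\varphi(y)\le\varphi(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rank}(i)]
By Proposition \ref{pr:mom}(a), $b=\beta I(1-\bar u)V\ge\beta I(1-\bar u)V_*(M)$. We apply Lemma \ref{lem:prop} with $y=\bar u$ and $\varphi(y)=y^2$. The statement on the peak is immediate. Moreover,
\[
1-Z(v)=N_*(M(t_*))\ge N_*(M(\infty))\ge1-Z(u),
\]
and
\[
2\J(v)\le\int_0^{t_*}V_*(M)\bar u^2dt\le\int_0^\infty V\bar u^2dt=2\J(u)-\int_0^\infty\!\!\int_0^\infty x^2(u-\bar u)^2f\,dx\,dt .\qedhere
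\]
\end{proof}

For persistent contacts the same argument covers a lockdown which does not distinguish between the compartments.

\begin{prop}
Let $\tau=\infty$, and let $f_E,f_I$ be initially multiples of $f_0$. Suppose that $u$ applies to everybody, so that $\Lambda=\beta\int(1-u)xf_I\,dx$ in \eqref{kin}, and that the cost is $\frac12\iint(xu)^2f_0\,dx\,dt$. If both $u$ and $(1-u)x$ are nondecreasing in $x$, then some proportional policy applied to everybody has no larger cost and no larger final size.
\end{prop}

\begin{proof}
The ratio $f/f_0=\exp(-\int_0^t\Lambda(1-u)x)$ is nonincreasing in $x$. By \eqref{kin}, so are $f_E/(xf_0)$ and $f_I/(xf_0)$. Let $\bar w$ be the mean of $1-u$ for the probability density $x^2f_0/\kappa$. Chebyshev's inequality for similarly ordered functions gives $\int(1-u)x^2f\ge\bar wV$ and $\int(1-u)xf_I\ge\bar wI$.

Now $(f,E,I)$ solves our original model with the selective policy $1-(1-u)\Lambda/(\beta I)$. Hence $N\le N_*(M)$ and $b\ge\beta I\bar w^2V_*(M)$. We apply Lemma \ref{lem:prop} with $y=1-\bar w^2$ and the convex function $\varphi(y)=(1-\sqrt{1-y})^2$. The policy $1-\sqrt{1-v}$, applied to everybody, multiplies transmission by $1-v$. As above, its final size is no larger than that of $u$. Its cost is
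\[
\frac\kappa2\int\varphi(v)\,ds\le\frac\kappa2\int(1-\bar w)^2dt\le\frac12\iint(xu)^2f_0\,dx\,dt .\qedhere
\]
\end{proof}

\subsection{Proportional versus anti-selective restrictions}

We improve a proportional policy by removing, for a fixed time, up to $\e$ contacts from every susceptible. This saves a number of individuals of order $\e$, at an extra cost of order $\e^2$. The extra cost is recovered by tolerating an epidemic which is larger by $O(\e^2)$. The estimates have to be uniform over all proportional policies within the budget, whose duration is not bounded.

\begin{proof}[Proof of Theorem \ref{th:rank}(ii)]
Proportional policies are selective, so $Z_{\rm prop}=Z_{\rm sel}$ by part (i). Below, all constants depend only on $\lambda,\beta,k,E_0,I_0$ and $B$.

\emph{Step 1: constants.} Put
\[
t_1=16B/\mu^2,\qquad a=\tfrac12\beta I_0t_1e^{-t_1},\qquad c_1=\min\{a\mu^2,e^{-t_1}\}.
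\]
For a policy of the form \eqref{shift} we have $u\ge1-w$ and $V\ge M^2/N\ge\mu^2$. If its cost is at most $2B$, then $\int(1-w)^2dt\le t_1/4$, whence $\int_0^{t_1}w\,dt\ge t_1/2$. Consequently
\begin{equation}\label{expo}
\int_0^{t_1}\Lambda w\,dt\ge a .
\end{equation}
Let $\e>0$ be small and set $\eta=\e^2t_1/(c_1B)$. We require $\e\le\min\{\e_0,\mu/2\}$, $\e^2t_1\le2B$ and $\eta\le1/2$.

\emph{Step 2: a Lipschitz reference policy.} On proportional policies, $\J$ and $Z$ are continuous for the $L^1$ norm. Indeed, if $v_n\to v$ in $L^1$, the solutions of the reduced system are bounded and converge locally uniformly. Thus $\J$ and $\int_0^\infty\Lambda v$ converge. Writing $M=(1+A/\lambda)^{-\lambda-1}$, we have $A'=\Lambda(1-v)$, and so
\[
\int_0^\infty\Lambda v\,dt=\beta\big(E_0+I_0+1-M(\infty)\big)-A(\infty).
\]
The right-hand side is a strictly concave function of $A(\infty)$, with derivative $\beta V_*(M(\infty))-1$. By Corollary \ref{cor:herd}, $A(\infty)$ lies on the decreasing branch, which has a continuous inverse. Hence $Z$ converges as well.

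We may therefore choose a Lipschitz proportional policy $v$ with
\[
\J(v)\le B+\e^2t_1/2,\qquad Z(v)\le Z_{\rm prop}(B)+\e^2 .
\]
Let $M,E,I,b$ denote its solution. By \eqref{expo}, $1-M(t)\ge a\mu^2$ for $t\ge t_1$.

\emph{Step 3: the feedback.} Let $\rho(t)=\exp\big((1+k)\eta(2-e^{-t})\big)$, so that
\[
1+\eta\le\rho\le1+C\e^2,\qquad\frac{\rho'}{(1+k)\rho}=\eta e^{-t}.
\]
We construct a second solution of the kinetic model, marked by tildes, with time variable $s$ and policy
\[
(1-\tilde u)x=w(s)(x-\e(s))_+,\qquad\e(s)=\e\,\mathbf 1_{[0,t_1]}(s).
\]
Put $\tilde V_\e=\int x(x-\e(s))_+\tilde f\,dx$. With $\chi$ as in \eqref{sig} and $g=\rho b/(\beta\tilde I)$, define
\begin{equation}\label{feed}
\sigma=\max\Big\{(1-\eta e^{-t})v\chi+\frac g{\tilde V},\ \frac g{\tilde V_\e}\Big\},\qquad w=\frac g{\sigma\tilde V_\e}\in[0,1],\qquad\frac{dt}{ds}=\frac1\sigma,\quad t(0)=0 .
\end{equation}
Here $v,b,I,\rho$ are evaluated at the auxiliary variable $t=t(s)$. By Lemma \ref{lem:wp}, applied separately for $s\le t_1$ and $s>t_1$, the solution can be continued as long as $t$ stays bounded and $\tilde I,\tilde V_\e,\sigma$ stay away from zero.

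On the interval of existence, $d\tilde M/ds=-\beta\tilde Iw\tilde V_\e=-\rho b/\sigma$. Thus $\tilde E,\tilde I$ solve \eqref{tilde} as functions of $t$, and
\begin{equation}\label{Mt}
M-C\e^2\le\tilde M=1-\int_0^t\rho b\le M-\eta(1-M).
\end{equation}
Since $\tilde u$ is anti-selective, Proposition \ref{pr:mom}(b) gives
\[
\tilde V\le V_*(\tilde M)\le V_*(M),\qquad\tilde V_\e\ge\tilde M^2-\e\tilde M\ge\mu^2/2 .
\]
The first bound implies $g/\tilde V\ge(1-v)\chi$, and hence
\begin{equation}\label{siglow}
\sigma\ge(1-\eta e^{-t})\chi .
\end{equation}
In particular \eqref{sig} holds, and Lemma \ref{lem:clock} gives $I_0e^{-s}\le\tilde I\le\rho\,(E+I)(t)$. As $E+I\to0$, the variable $t$ is bounded for bounded $s$, and then $\chi$ and $\sigma$ are bounded away from zero. The solution therefore exists for all $s\ge0$. For $s>t_1$ we have $\tilde u=1-w\le v/\sigma$, which is integrable in $s$. So $\tilde u$ is a policy.

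\emph{Step 4: the cost.} We claim that
\begin{equation}\label{rate}
\int x^2\tilde u^2\tilde f\,dx\le\tilde V\Big(\frac{(1-\eta e^{-t})v\chi}{\sigma}\Big)^2+\e(s)^2 .
\end{equation}
Note that $x\tilde u=(1-w)x+w\min\{x,\e(s)\}$. If the maximum in \eqref{feed} is the second entry, then $w=1$ and the left-hand side is at most $\e(s)^2$. If it is the first, the mean of $\tilde u$ for the density $x^2\tilde f/\tilde V$ is
\[
m=1-w\tilde V_\e/\tilde V=(1-\eta e^{-t})v\chi/\sigma .
\]
Moreover $\int x^2(\tilde u-m)^2\tilde f\le\int x^2(\tilde u-1+w)^2\tilde f\le\e(s)^2$. This proves \eqref{rate}.

We next observe that $(1-\eta e^{-t})\tilde V\le(1-c_1\eta)V_*(M)$. For $t\le t_1$ this follows from $e^{-t}\ge c_1$. For $t\ge t_1$ it follows from \eqref{Mt}, which gives $\tilde M\le(1-c_1\eta)M$. Integrating \eqref{rate} with $ds=\sigma\,dt$ and using \eqref{siglow}, we obtain
\[
\J(\tilde u)\le\frac12\int(1-\eta e^{-t})\tilde Vv^2\,dt+\frac{\e^2t_1}2\le(1-c_1\eta)\J(v)+\frac{\e^2t_1}2\le B-c_1\eta B+\e^2t_1=B .
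\]

\emph{Step 5: the final size.} We may now apply \eqref{expo} to $\tilde u$. Proposition \ref{pr:mom}(c) and \eqref{Mt} give
\[
\tilde N(\infty)\ge e^{a\e/(2\lambda+2)}\,N_*\big(M(\infty)-C\e^2\big).
\]
Since $M(\infty)\ge\mu$ and $N_*(M(\infty))=1-Z(v)$, we conclude that
\[
Z(\tilde u)\le Z_{\rm prop}(B)-c\e+C\e^2
\]
with $c>0$. It remains to fix $\e$ small enough, independently of $\tau$.
\end{proof}

\section{The optimal control for persistent contacts}

We now prove Theorem \ref{th:opt}. Since $\tau=\infty$, we have $f=f_0\exp(-x\int_0^t\Lambda(1-u))$.

\subsection{Existence and optimality conditions}

After time $T$ the epidemic evolves freely. The remaining exposure $\Theta=\int_T^\infty\Lambda$ and the final size satisfy
\[
\Theta=\beta\Big(E(T)+I(T)+\int x(1-e^{-\Theta x})f(x,T)\,dx\Big),\qquad Z=1-\int e^{-\Theta x}f(x,T)\,dx .
\]
The right-hand side of the first equation is bounded and concave in $\Theta$, and positive at $\Theta=0$. Hence the positive root is unique, and $\beta V(\infty)<1$. By the implicit function theorem $Z$ is a smooth function of the state at time $T$, with
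\[
\frac{\partial Z}{\partial E}=\frac{\partial Z}{\partial I}=q_T:=\frac{\beta M(\infty)}{1-\beta V(\infty)},\qquad\frac{\delta Z}{\delta f(x)}=q_Tx-(1+q_Tx)e^{-\Theta x}.
\]

Take a minimizing sequence $u_n$. Along a subsequence, $f_n/f_0$ and $u_nf_n/f_0$ converge weakly-$*$ to functions $\phi$ and $\psi$ with $0\le\psi\le\phi\le1$, while $E_n,I_n$ converge uniformly on $[0,T]$ by equicontinuity. For given $\Lambda$ the state equations are linear in $(\phi,\psi)$. They therefore pass to the limit, with $u=\psi/\phi$, and $f_n(\cdot,T)/f_0$ converges weakly-$*$ as well. It follows that $Z(u_n)\to Z(u)$. The cost $\frac12\iint x^2f_0\,\psi^2/\phi$ is convex and weakly lower semicontinuous in $(\phi,\psi)$. Thus a minimizer exists.

Let $u$ be any minimizer. We introduce adjoint variables $U(x,t)$, $q(t)$, $q_I(t)$ for $f$, $E$, $I$, and put
\[
F=qx-U,\qquad P=\int(1-u)xFf\,dx .
\]
They solve
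\begin{equation}\label{adj}
-\partial_tU=\tfrac\nu2x^2u^2+\Lambda(1-u)xF,\qquad q'=k(q-q_I),\qquad q_I'=q_I-\beta P,
\end{equation}
with $q(T)=q_I(T)=q_T$ and $F(x,T)=(1+q_Tx)e^{-\Theta x}$. The first equation is dissipative backwards in time. Solving it in terms of $q$ leaves a linear Volterra system for $(q,q_I)$. Hence \eqref{adj} has a unique solution, and $|U|\le C(1+x^2)$.

Let $\hat u$ be another policy vanishing for $t>T$. We differentiate the state equations in the direction $\hat u-u$, which is legitimate because $f_0$ has all moments, and pair the result with \eqref{adj}. Optimality gives
\[
\int_0^T\!\!\int(\nu x^2u-\Lambda xF)(\hat u-u)f\,dx\,dt\ge0 .
\]
Since $f>0$, it follows that almost everywhere
\begin{equation}\label{clip}
u=\min\{1,\pi_+\},\qquad\pi:=\frac{\Lambda F}{\nu x}.
\end{equation}

Let $h(\pi)=\min_{0\le y\le1}\{y^2/2+(1-y)\pi\}$. This function is $C^1$, with $h'=1-\min\{1,\pi_+\}$. It has the sign of $\pi$, and $h(\pi)<\pi$ for $\pi>0$. For almost every $x$,
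\begin{equation}\label{Feq}
\partial_tF=q'x+\nu x^2h(\pi).
\end{equation}
We define $F$ for all $x>0$ by \eqref{Feq} and its terminal value, and $u$ by \eqref{clip}. This is the continuous representative of $u$.

\subsection{Dependence of the optimal restriction on the number of contacts}

We first show that $q'>0$ on $[0,T)$. With $\ell=\frac\nu2\int x^2u^2f\,dx$, the Hamiltonian is
\[
\mathcal H=\nu\int x^2h(\pi)f\,dx-kEq+(kE-I)q_I=\ell-Eq'-Iq_I' .
\]
In the first expression, the integral term has derivative $\Lambda'P+bq'$, by \eqref{Feq}. The remaining terms have derivative $-\Lambda'P-bq'$, by \eqref{adj}. So $\mathcal H$ is constant. At time $T$ we have $\pi>0$, and therefore
\[
\mathcal H<\Lambda\int xFf\,dx-Iq_T=I\big(\beta M(\infty)+\beta V(\infty)q_T-q_T\big)=0 .
\]
Eliminating $q_I'$ from $q''=k(q'-q_I')$ gives
\[
q''=k\Big(1+\frac EI\Big)q'-\frac kI(\ell-\mathcal H),\qquad q'(T)=0 .
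\]
Since $\ell-\mathcal H>0$, integration backwards from $T$ yields $q'>0$ on $[0,T)$.

Fix $t_0<T$ and suppose that $F(y,t_0)\ge0$. By \eqref{Feq}, $F(y,\cdot)$ is positive on $(t_0,T]$, and
\begin{equation}\label{ybound}
y\,\big(q_T-q(t_0)\big)\le F(y,T)=(1+q_Ty)e^{-\Theta y}.
\end{equation}
For $0<x<y$ consider $d(t)=F(x,t)/x-F(y,t)/y$. On $[t_0,T]$ we have $h(\pi(y,t))\ge0$. Since $h$ is nondecreasing and $1$-Lipschitz,
\[
d'=\nu\big[xh(\pi(x,t))-yh(\pi(y,t))\big]\le\nu x\big[h(\pi(x,t))-h(\pi(y,t))\big]\le\Lambda x\,d_+ .
\]
If $d(t_0)\le0$, Gronwall's lemma would give $d(T)\le0$. This is impossible, because $(1/x+q_T)e^{-\Theta x}$ is strictly decreasing. Hence $\pi(x,t_0)>\pi(y,t_0)$.

We have shown that $\{x:F(x,t_0)\ge0\}$ is an initial interval of $(0,\infty)$, on which $\pi(\cdot,t_0)$ is strictly decreasing. This interval is bounded, by \eqref{ybound}. It is not empty, since $|\partial_tF|\le x(q'+\Lambda|F|)$ implies that $F(x,t_0)\to1$ as $x\to0$. It thus has the form $(0,x_2(t_0)]$, and on it $\pi(\cdot,t_0)$ decreases continuously from $+\infty$ to $0$. Let $x_1(t_0)$ be the point where $\pi=1$. Then \eqref{clip} gives the stated form of $u$.

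Finally, $F(x_2(t_0),t)>0$ for $t>t_0$, so that $x_2$ is strictly increasing. This completes the proof of Theorem \ref{th:opt}.\qed

\section{Conclusion}

We have compared whole classes of contact-dependent restrictions in a kinetic SEIR model, without any moment closure. For Gamma initial data, temporary measures on the susceptibles and a quadratic cost, selectivity never improves on a proportional reduction of contacts, whereas the opposite choice does so for every positive budget and every relaxation time. The reason is expressed by Proposition \ref{pr:mom}. For a given depletion of contacts, a selective policy has infected at least as many people as a proportional one, and leaves a population with a reproduction number at least as large.

The scope of this conclusion should be kept in mind. The bound of Corollary \ref{cor:herd} holds for any cost, but the ranking at a fixed budget uses the quadratic one. If the weight $x^2$ in $\J$ is replaced by $x^\alpha$ with $\alpha<2$, the cheapest way of lowering the current reproduction number has the form $u=\min\{1,cx^{2-\alpha}\}$, which is selective. Our results also do not concern suppression while waiting for a vaccine. We leave open the extension of Theorem \ref{th:rank} to infectious classes with different recovery rates, and the shape of the optimal control for finite $\tau$.

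\begin{thebibliography}{99}

\bibitem{ACWW} D. Acemoglu, V. Chernozhukov, I. Werning, M. D. Whinston. Optimal targeted lockdowns in a multigroup SIR model. \emph{Amer. Econ. Rev. Insights} 3 (2021), 487--502.

\bibitem{BDPV} P.-A. Bliman, M. Duprez, Y. Privat, N. Vauchelet. Optimal immunity control and final size minimization by social distancing for the SIR epidemic model. \emph{J. Optim. Theory Appl.} 189 (2021), 408--436.

\bibitem{BBT} T. Britton, F. Ball, P. Trapman. A mathematical model reveals the influence of population heterogeneity on herd immunity to SARS-CoV-2. \emph{Science} 369 (2020), 846--849.

\bibitem{BL} T. Britton, L. Leskel\"a. Optimal intervention strategies for minimizing total incidence during an epidemic. \emph{SIAM J. Appl. Math.} 83 (2023); arXiv:2202.07780.

\bibitem{BR} C. Bronk Ramsey. Human agency and infection rates: implications for social distancing during epidemics. \emph{PLoS ONE} 15 (2020).

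\bibitem{DPTZ} G. Dimarco, B. Perthame, G. Toscani, M. Zanella. Kinetic models for epidemic dynamics with social heterogeneity. \emph{J. Math. Biol.} 83 (2021), 4.

\bibitem{DTZ} G. Dimarco, G. Toscani, M. Zanella. Optimal control of epidemic spreading in the presence of social heterogeneity. \emph{Phil. Trans. R. Soc. A} 380 (2022), 20210160; arXiv:2107.12180.

\bibitem{Ell} G. Ellison. Implications of heterogeneous SIR models for analyses of COVID-19. NBER Working Paper 27373, 2020.

\bibitem{Gomes} M. G. M. Gomes et al. Individual variation in susceptibility or exposure to SARS-CoV-2 lowers the herd immunity threshold. \emph{J. Theoret. Biol.} 540 (2022), 111063.

\bibitem{KS} T. Kruse, P. Strack. Optimal control of an epidemic through social distancing. Cowles Foundation Discussion Paper 2229R, 2020.

\bibitem{LS} R. S. Liptser, A. N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.

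\bibitem{Nov} A. S. Novozhilov. On the spread of epidemics in a closed heterogeneous population. \emph{Math. Biosci.} 215 (2008), 177--185.

\bibitem{Tka} A. V. Tkachenko et al. Time-dependent heterogeneity leads to transient suppression of the COVID-19 epidemic, not herd immunity. \emph{Proc. Natl. Acad. Sci. USA} 118 (2021).

\bibitem{ZM} M. Zanella, A. Medaglia. Control of overpopulated tails in kinetic epidemic models. arXiv:2501.05365, 2025.

\end{thebibliography}

\end{document}
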